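\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gs}{\sigma}
\newcommand{\gl}{\lambda}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Induction formulas for optimal quantization]{Induction formulas for optimal quantization: Cantor distributions and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a Borel probability measure on $\R^d$ with compact infinite support, quantized with respect to the squared Euclidean distance. Say that $P$ has an induction formula of width $K$ if, for every $n$, every optimal set of $n$-means can be turned into an optimal set of $(n+1)$-means while keeping all but at most $K$ of its points. We prove that every doubling measure with uniformly disconnected support, and in particular every strongly separated self-similar measure, has an induction formula of finite width. For a strongly separated self-similar measure we describe all optimal sets of all sizes in terms of those of bounded size, and on the line we give a closed formula for all quantization errors in terms of finitely many of them. Conversely, any $P$ with an induction formula of width $K$ has upper quantization dimension at most $d-\varepsilon(d,K)<d$, and hence is singular. On the line, a doubling measure has an induction formula of finite width if and only if its support has Assouad dimension less than one.
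\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many representative points, chosen to make the mean square error as small as possible. The problem comes from signal processing (see \cite{GN}), and its asymptotic theory is well developed (see \cite{GL1, KZ2}). Much less is known about the optimal points themselves. One difficulty is that a solution with $n$ points may be of little use in finding a solution with $n+1$ points. For the uniform distribution on an interval, the two solutions have no point in common. For certain Cantor distributions, on the other hand, only one of the $n$ points has to be replaced. The purpose of this paper is to explain this difference.

Throughout, $P$ is a Borel probability measure on $\R^d$ whose support $E$ is compact and infinite, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is a closed ball. The \emph{distortion error} of a finite nonempty set $\ga\subset\R^d$ and the \emph{$n$th quantization error} are
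\[
V(\ga):=\int\dist(x,\ga)^2\,dP(x),\qquad V_n:=\min\{V(\ga):1\le\card(\ga)\le n\}.
\]
The minimizers are the \emph{optimal sets of $n$-means}, and $\C_n$ denotes their collection. They exist and have exactly $n$ points, and $V_n$ decreases strictly to zero (see \cite{GL1}). We say that $P$ has an \emph{induction formula of width $K$} if
\[
\text{for all $n\ge1$ and all $\ga\in\C_n$ there is $\gb\in\C_{n+1}$ with }\card(\ga\setminus\gb)\le K.
\]
The least such $K$, or $\infty$ if there is none, is denoted by $K(P)$. When $K(P)\le K$, the following procedure produces an optimal set at every stage: start from the mean, and repeatedly make the best exchange of $k\le K$ points for $k+1$ points.

Let $S_1,\dots,S_N$, $N\ge2$, be contractive similarities of $\R^d$ with ratios $s_i$, and let $(p_i)$ be a probability vector with positive entries. The associated \emph{self-similar measure} is the unique probability measure with $P=\sum_ip_i\,P\circ S_i^{-1}$ (see \cite{H}). We call it a \emph{Cantor distribution} if it is strongly separated, that is, if the sets $S_i(E)$ are pairwise disjoint. Graf and Luschgy \cite{GL2} found all optimal sets for the classical Cantor distribution. Further families and examples were solved in \cite{KZ1, Kr, R2, CR1, CR2}, and an algorithm for centroidal tessellations was given in \cite{DR}. For the symmetric two-map distribution $P_r$ on the line, with ratio $r<\frac12$ and equal weights, M.~K.~Roychowdhury \cite{R1} found that the Graf--Luschgy formula holds up to $r\approx0.43504$, and noted that the optimal sets and errors were not known for the full range of $r$.

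Our starting point is the paper of L.~Roychowdhury \cite{R}. It gives an induction formula of width one, in which the centroid of a basic interval is replaced by the centroids of its two children, for two nonuniform Cantor distributions. It also shows that this rule fails for $P_{7/16}$, and it leaves open the problem of a closed formula in the nonuniform case. This leads to three questions. Does every Cantor distribution have some induction formula? Is there a closed formula? What does the existence of an induction formula say about a measure?

To describe the answers, recall that a measure $\mu$ is \emph{doubling} if $\mu(B(x,2r))\le D\mu(B(x,r))$ for some constant $D$, all $r>0$ and all $x$ in its support. The set $E$ is \emph{uniformly disconnected} if there is $\theta\in(0,1)$ such that no two distinct points $x,y\in E$ can be joined by a finite chain in $E$ with steps of length at most $\theta|x-y|$ (see \cite{DS}). Cantor distributions have both properties.

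The paper is organized as follows. In Section~\ref{sec3} we prove that $K(P)<\infty$ for every doubling measure with uniformly disconnected support, in any dimension. For these measures, a set which cannot be improved by exchanging a bounded number of points is already optimal (Theorem~\ref{Th1}). In Section~\ref{sec4} we assemble all optimal sets of any Cantor distribution from those with at most $M$ points, where $M$ does not depend on $n$ (Theorem~\ref{Th2}). For any Cantor distribution on the line we obtain a closed formula for $V_n$ with finitely many constants (Theorem~\ref{Th3}). These initial data have to be found separately for each distribution. Section~\ref{sec5} contains a converse which needs neither doubling nor self-similarity: if $K(P)\le K$, then the upper quantization dimension and the Hausdorff dimension of $P$ are at most $d-\varepsilon(d,K)$ (Theorem~\ref{Th4}). Thus a distribution with an absolutely continuous part has no induction formula of finite width, and no single width serves all Cantor distributions. Finally, in Section~\ref{sec6} we show that a doubling measure on the line has finite width exactly when its support has Assouad dimension less than one (Theorem~\ref{Th5}).

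Several ingredients come from earlier work. The recursion for the errors of a strongly separated self-similar measure at large $n$ is due to Graf and Luschgy \cite[Section~14]{GL1}. Dividing a fractal into pieces which each carry boundedly many optimal points is a standard way to estimate the order of $V_n$ (see \cite{KZ2, Z}); here we use it to compare two solutions exactly. The rearrangement in Lemma~\ref{zerosum} is the one-dimensional Steinitz argument, familiar from integer programming (see \cite{EW}). For finite data in doubling metrics, local search with bounded exchanges is known to be nearly optimal \cite{FRS}, and to be exact under a perturbation stability assumption \cite{FKS}; Theorem~\ref{Th1} makes no stability assumption. The converse rests on a dilation identity for centroidal Voronoi tessellations, modelled on Pohozaev's identity for elliptic equations \cite{Poh}.

\section{Preliminaries}\label{sec2}

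This section collects the elementary estimates used later. The definitions of $V$, $\C_n$ and $K(P)$, as well as Lemma~\ref{basic}, apply equally to finite measures. The width is unchanged when the measure is multiplied by a positive constant or transported by a similarity.

For $a\in\ga$, the \emph{Voronoi region} $M(a|\ga):=\{x:|x-a|=\dist(x,\ga)\}$ is convex and contains $a$. Breaking ties lexicographically, we obtain a Borel partition of $\R^d$ into sets $W(a|\ga)\subset M(a|\ga)$. The \emph{gain} from adding a point $y$, and the largest gain, are
\[
G(y|\ga):=V(\ga)-V(\ga\cup\{y\})=\int\big(\dist(x,\ga)^2-|x-y|^2\big)^+dP(x),\qquad \gl(\ga):=\max_yG(y|\ga).
\]
The maximum exists because $G(\cdot|\ga)$ is continuous with compact support. The integral shows that $G(y|\ga)$ does not increase when $\ga$ is enlarged, and that the gain from adding several points is at most the sum of their separate gains. We call $\ga$ \emph{$K$-locally optimal} if $V(\gamma)\ge V(\ga)$ whenever $1\le\card(\gamma)\le\card(\ga)$ and $\card(\ga\setminus\gamma)\le K$. Optimal sets have this property for all $K$.

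\begin{lemma}\label{basic}
$(i)$ If $\dist(y,\ga)\ge\rho>0$, then $G(y|\ga)\ge\frac12\rho^2P(B(y,\rho/4))$. In particular $\gl(\ga)>0$.

$(ii)$ Let $\ga$ be $1$-locally optimal and $a\in\ga$. Then $W(a|\ga)$ has positive measure, its centroid is $a$, and
\[
\gl(\ga)\le P(W(a|\ga))\,|a-a'|^2\quad\text{for all }a'\in\ga\setminus\{a\}.
\]
\end{lemma}

\begin{proof}
On $B(y,\rho/4)$ the integrand defining $G(y|\ga)$ is at least $(\frac9{16}-\frac1{16})\rho^2$. Since $E\setminus\ga$ is nonempty, $(i)$ follows.

In $(ii)$ write $W=W(a|\ga)$. If $\card(\ga)\ge2$ and $G(y|\ga)=\gl(\ga)$, then
\[
V(\ga)\le V\big((\ga\setminus\{a\})\cup\{y\}\big)\le V(\ga\setminus\{a\})-\gl(\ga).
\]
So deleting $a$ costs at least $\gl(\ga)$, and therefore $P(W)>0$. The latter is trivial if $\ga=\{a\}$. If $a$ were not the centroid of $W$, moving it to the centroid would lower the error. Finally, since $a$ is the centroid, deleting $a$ and assigning $W$ to $a'$ costs exactly $P(W)|a-a'|^2$.
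\end{proof}

\begin{note}\label{sphere}
Suppose that $\dist(x,\ga)<r$ whenever $|x|=\rho+r$. Then the Voronoi region of a point of $\ga\cap B(0,\rho)$ misses this sphere. By convexity, it is contained in $B(0,\rho+r)$.
\end{note}

A \emph{separated tree} for $P$ is a rooted tree of nonempty compact subsets of $E$ with the following properties. The root is $E$, singletons have no children, and every other member is the disjoint union of its children, of which there are at least two. Moreover, there are $\eta,c\in(0,1)$ such that, for every child $J$ of a member $I$ and every $x\in I$,
\begin{equation}\label{tree}
\dist(J,E\setminus J)\ge2\eta\diam I,\qquad P\big(B(x,\tfrac14\eta\diam I)\big)\ge c\,P(I).
\end{equation}

For a Cantor distribution and a word $\gs=\gs_1\cdots\gs_k$ over $\{1,\dots,N\}$, put $S_\gs:=S_{\gs_1}\circ\cdots\circ S_{\gs_k}$ and $E_\gs:=S_\gs(E)$. Put $w_i:=p_is_i^2$, and let $p_\gs,s_\gs,w_\gs$ be the corresponding products. The empty word is allowed. Let $\Delta:=\min_{i\ne j}\dist(E_i,E_j)$. Then
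\begin{equation}\label{scale}
\int_{E_\gs}\dist(x,S_\gs(\gb))^2\,dP(x)=w_\gs V(\gb).
\end{equation}

\begin{lemma}\label{trees}
A doubling measure with uniformly disconnected support has a separated tree. For a Cantor distribution, the cylinders $E_\gs$ form a separated tree.
\end{lemma}

\begin{proof}
Diameters do not increase down a tree. By induction, it is therefore enough to check the first inequality of \eqref{tree} with $I\setminus J$ in place of $E\setminus J$.

In the first case, let the children of a non-singleton $I$ be the classes of points which can be joined by chains in $I$ with steps at most $\theta\diam I$. Different classes are at least $\theta\diam I$ apart, so they are compact and finite in number. Two points realizing $\diam I$ lie in different classes. Take $\eta=\theta/2$. The second inequality follows from doubling, since $I\subset B(x,\diam I)$.

In the second case take $2\eta=\Delta/\diam E$, and choose $k$ with $(\max_is_i)^k\le\eta/4$. For $x\in E_\gs$, the ball in \eqref{tree} contains a subcylinder of $E_\gs$ lying $k$ levels lower. So we may take $c=(\min_ip_i)^k$.
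\end{proof}

\section{An induction formula for all Cantor distributions}\label{sec3}

In this section $P$ has a fixed separated tree, and we prove three lemmas which lead to Theorem~\ref{Th1}. Put
\[
e(I):=P(I)(\diam I)^2,\qquad A:=2/(c\eta^2).
\]
By \eqref{tree}, every child $J$ of $I$ has $P(J)\ge cP(I)$. Hence $I$ has at most $1/c$ children, and $e(J)\le(1-c)e(I)$. Consequently, for $T>0$, the maximal members $J$ with $e(J)\le T$ form a finite partition of $E$. We call them the \emph{$T$-blocks}. For a block $J$ with parent $\hat J$ put
\[
U_J:=\{y\in\R^d:\dist(y,J)<\eta\diam\hat J\},
\]
and put $U_E:=\R^d$ if $E$ is the only block. By \eqref{tree}, the sets $U_J$ are pairwise disjoint. We write $\ga_J:=\ga\cap U_J$.

\begin{lemma}\label{blocks}
Let $\ga$ be $1$-locally optimal and $T\ge A\gl(\ga)$. Then the sets $\ga_J$, where $J$ runs over the $T$-blocks, partition $\ga$. For $x\in J$, every point of $\ga$ nearest to $x$ lies in $\ga_J$. Moreover,
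\[
1\le\card(\ga_J)\le\Big(1+2\sqrt{T/\gl(\ga)}\Big)^d.
\]
\end{lemma}

\begin{proof}
If $x\in J\ne E$ and $\dist(x,\ga)\ge\eta\diam\hat J$, then Lemma~\ref{basic}$(i)$ and \eqref{tree} give $\gl(\ga)\ge e(\hat J)/A>T/A$, a contradiction. This proves the assertion about nearest points. By Lemma~\ref{basic}$(ii)$, each $a\in\ga$ is nearest to some point of $E$, so the sets $\ga_J$ partition $\ga$.

If $a\in\ga_J$, then $W(a|\ga)\cap E\subset J$. Thus $a$ lies in the convex hull of $J$, and its distance from every other point of $\ga$ is at least
\[
\sqrt{\gl(\ga)/P(J)}\ge\sqrt{\gl(\ga)/T}\,\diam J.
\]
Comparing the volumes of disjoint balls about the points of $\ga_J$ gives the bound.
\end{proof}

We need this decomposition for two sets at once. Their largest gains may be of very different sizes, and the next lemma deals with this.

\begin{lemma}\label{common}
There is an integer $M\ge1$, depending only on $d,c,\eta$, with the following property. Let $\ga,\gb$ be $M$-locally optimal, let $|\card(\ga)-\card(\gb)|\le1$, and let $T=A\max\{\gl(\ga),\gl(\gb)\}$. Then $\card(\ga_J)\le M$ and $\card(\gb_J)\le M$ for every $T$-block $J$.
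\end{lemma}

\begin{proof}
Let $M_0:=\lceil(1+2\sqrt A)^d\rceil$, and take $M\ge\max\{M_0+1,(1+2\sqrt{AM_0})^d\}$. By symmetry assume $\gl(\gb)\ge\gl(\ga)$. Then $\card(\gb_J)\le M_0$ for all $J$, by Lemma~\ref{blocks}. If $\card(\ga_J)\ge\card(\gb_J)$ for all $J$, then these nonnegative differences have sum at most one, and we are done.

Otherwise fix $J$ with $\card(\ga_J)<\card(\gb_J)$. Choose $y$ with $G(y|\gb)=\gl(\gb)$, and put
\[
\gamma:=(\gb\setminus\gb_J)\cup\ga_J\cup\{y\}.
\]
Local optimality gives $V(\gb)\le V(\gamma)$. We have $\dist(x,\gamma)\le\dist(x,\gb)$ on $E\setminus J$, and $\dist(x,\gamma)\le\dist(x,\ga)$ on $J$. So for $b\in\gb_J$ the integrand of $G(b|\gamma)$ vanishes on $E\setminus J$, and $G(b|\gamma)\le G(b|\ga)\le\gl(\ga)$. Since $\gamma\cup\gb_J\supset\gb\cup\{y\}$, we obtain
\[
V(\gb)\le V(\gamma)\le V(\gamma\cup\gb_J)+M_0\gl(\ga)\le V(\gb)-\gl(\gb)+M_0\gl(\ga).
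\]
Thus $T/\gl(\ga)\le AM_0$, and Lemma~\ref{blocks} bounds the number of points of $\ga$ in every block by $M$.
\end{proof}

\begin{lemma}\label{zerosum}
Let $(k_J)$ be a finite family of integers in $[-M,M]$ with sum $s\in\{0,1\}$. Its index set can be partitioned into sets $\G_0,\dots,\G_\ell$, each with at most $2M$ elements, so that the sum over $\G_0$ is $s$ and the other sums are zero. Here $\G_0$ may be empty.
\end{lemma}

\begin{proof}
Order the terms one at a time. If the current partial sum is at most $0$, the remaining terms have nonnegative sum, and we take a nonnegative one. If it is at least $1$, they have nonpositive sum, and we take a nonpositive one. All partial sums, including the empty one, then lie among the $2M$ integers in $[1-M,M]$. If there are at least $2M$ terms, two of the first $2M+1$ partial sums coincide. This gives a nonempty group of at most $2M$ terms with sum zero. Remove it, and repeat until fewer than $2M$ terms remain.
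\end{proof}

We can now prove the first main result.

\begin{theorem}\label{Th1}
Let $P$ be a Cantor distribution on $\R^d$ or, more generally, a doubling probability measure with compact, infinite, uniformly disconnected support. Then there is an integer $K$ such that the following hold for all $n\ge1$.

$(i)$ For every $\ga\in\C_n$ there is $\gb\in\C_{n+1}$ with $\card(\ga\setminus\gb)\le K$. Thus $K(P)\le K$.

$(ii)$ Every $\gb\in\C_{n+1}$ arises in this way from some $\ga\in\C_n$.

$(iii)$ Every $K$-locally optimal set of $n$ points belongs to $\C_n$.
\end{theorem}

\begin{proof}
Take a separated tree from Lemma~\ref{trees}, and put $K:=2M^2$. Let $\ga,\gb$ be $K$-locally optimal with $\card(\gb)-\card(\ga)\in\{0,1\}$. For the blocks of Lemma~\ref{common}, put
\[
k_J:=\card(\gb_J)-\card(\ga_J),\qquad u_J:=\int_J\big(\dist(x,\gb)^2-\dist(x,\ga)^2\big)\,dP(x).
\]
For a family $\G$ of blocks, let $\ga^\G$ and $\gb^\G$ be obtained from $\ga$ and $\gb$ by interchanging $\ga_J$ and $\gb_J$ for all $J\in\G$. By Lemma~\ref{blocks},
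\begin{equation}\label{swap}
V(\ga^\G)\le V(\ga)+\sum_{J\in\G}u_J,\qquad V(\gb^\G)\le V(\gb)-\sum_{J\in\G}u_J.
\end{equation}
Apply Lemma~\ref{zerosum} to $(k_J)$. Each resulting family $\G_i$ involves at most $K$ points of $\ga$.

Let $\ga\in\C_n$ and $\gb\in\C_{n+1}$ be arbitrary. Then $\ga^{\G_0}$ has $n+1$ points and $\gb^{\G_0}$ has $n$ points. By \eqref{swap}, the sum of their errors is at most $V_n+V_{n+1}$, so both are optimal. Since $\ga\setminus\ga^{\G_0}$ and $\gb^{\G_0}\setminus\gb$ have at most $K$ points each, $(i)$ and $(ii)$ follow.

Now let $\ga$ be $K$-locally optimal with $n$ points, and let $\gb\in\C_n$. Every $\ga^{\G_i}$ has $n$ points, so local optimality and \eqref{swap} give $\sum_{J\in\G_i}u_J\ge0$. Summing over $i$ gives $V(\gb)\ge V(\ga)$, which is $(iii)$.
\end{proof}

\section{Optimal sets and a closed formula for the error}\label{sec4}

In this section $P$ is a Cantor distribution. Define $\kappa\in(0,1)$ by $\sum_iw_i^\kappa=1$. For $T>0$, let $\Lambda(T)$ be the set of words $\gs$ such that $w_\gs\le T$ and no proper prefix of $\gs$ has this property. We first reduce the problem for all $n$ to the problem for boundedly many points.

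\begin{theorem}\label{Th2}
For every Cantor distribution on $\R^d$ there are constants $C,M$ such that, for all $n\ge1$ and $\Lambda_n:=\Lambda(Cn^{-1/\kappa})$,
\begin{equation}\label{alloc}
V_n=\min\Big\{\sum_{\gs\in\Lambda_n}w_\gs V_{n_\gs}:\ 1\le n_\gs\le M,\ \sum_{\gs\in\Lambda_n}n_\gs=n\Big\}.
\end{equation}
The optimal sets of $n$-means are exactly the sets $\bigcup_{\gs\in\Lambda_n}S_\gs(\gb_\gs)$, where $(n_\gs)$ attains this minimum and $\gb_\gs\in\C_{n_\gs}$.
\end{theorem}

\begin{proof}
Rescale so that $\diam E=1$, and use the tree of cylinders. Then $e(E_\gs)=w_\gs$, so the $T$-blocks are indexed by $\Lambda(T)$. We have $\sum_{\gs\in\Lambda(T)}w_\gs^\kappa=1$, and for $T<1$ these words satisfy $T\min_iw_i<w_\gs\le T$. Hence $\card\Lambda(T)$ is comparable to $T^{-\kappa}$ for $0<T\le A$.

Let $\ga\in\C_n$, and note that $\gl(\ga)\le V_1\le1$. Lemma~\ref{blocks}, with $T=A\gl(\ga)$, shows that $n$ is comparable to $\card\Lambda(T)$. So there is $C$, independent of $n$ and $\ga$, with
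\[
C^{-1}n^{-1/\kappa}\le A\gl(\ga)\le Cn^{-1/\kappa}.
\]
Apply Lemma~\ref{blocks} again, with $T=Cn^{-1/\kappa}$. It partitions $\ga$ into sets $S_\gs(\gb_\gs)$, $\gs\in\Lambda_n$, with $1\le n_\gs:=\card(\gb_\gs)\le M:=\lceil(1+2C\sqrt A)^d\rceil$. By \eqref{scale},
\[
V_n=\sum_\gs w_\gs V(\gb_\gs)\ge\sum_\gs w_\gs V_{n_\gs}.
\]
Conversely, for any admissible $(n_\gs)$ and any $\gb_\gs\in\C_{n_\gs}$, the union of the sets $S_\gs(\gb_\gs)$ has at most $n$ points and error at most $\sum_\gs w_\gs V_{n_\gs}$. Both assertions follow.
\end{proof}

On the line the minimization can be carried out explicitly. Put $\delta_n:=V_n-V_{n+1}$ and $\delta_0:=\infty$. The next lemma is the known convexity of one-dimensional clustering costs (compare \cite{AST}), for which we include a short proof.

\begin{lemma}\label{convex}
If $d=1$, then $(\delta_n)$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $n\ge2$, $\ga\in\C_{n-1}$ and $\gb\in\C_{n+1}$. List their points, with multiplicity, as $z_1\le\dots\le z_{2n}$. Let $\gamma$ and $\gamma'$ consist of the terms with odd and even index, respectively. For each $x$, the two terms nearest to $x$ can be chosen consecutive, and hence one in each of $\gamma,\gamma'$. So
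\[
\dist(x,\gamma)^2+\dist(x,\gamma')^2\le\dist(x,\ga)^2+\dist(x,\gb)^2.
\]
Integration gives $2V_n\le V_{n-1}+V_{n+1}$.
\end{proof}

Fix a number $t_0$ with $0<t_0\le\frac18\Delta^2\inf_{x\in E}P(B(x,\Delta/8))$. For $\tau\ge t_0$ define the integer
\[
m(\tau):=\card\{n\ge1:\delta_n=\tau\}-\sum_{i=1}^N\card\{n\ge1:w_i\delta_n=\tau\},
\]
and let $\Theta:=\{\tau\ge t_0:m(\tau)\ne0\}$. Only the differences $\delta_n\ge t_0$ enter this definition, and there are at most $V_1/t_0$ of them. Thus $\Theta$ is finite.

\begin{theorem}\label{Th3}
For every Cantor distribution on $\R$ and every $n\ge1$,
\begin{equation}\label{closed}
V_n=\max_{t>0}\Big\{\sum_{\tau\in\Theta}m(\tau)\sum_\gs\min\{w_\gs\tau,t\}-(n-1)t\Big\},
\end{equation}
where $\gs$ runs over all words. The maximum is attained at $t=\delta_n$, which is the least $t>0$ with
\[
\sum_{\tau\in\Theta}m(\tau)\card\{\gs:w_\gs\tau>t\}\le n-1.
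\]
An admissible family $(n_\gs)$ attains the minimum in \eqref{alloc} if and only if $w_\gs\delta_{n_\gs}\le\delta_n\le w_\gs\delta_{n_\gs-1}$ for all $\gs\in\Lambda_n$.
\end{theorem}

\begin{proof}
For $t>0$ let $F(t):=\min_n(V_n+nt)$. Since $V_n=\sum_{k\ge n}\delta_k$, Lemma~\ref{convex} gives
\begin{equation}\label{F}
F(t)=t+\sum_{k\ge1}\min\{\delta_k,t\},\qquad F(t)=V_n+nt\iff\delta_n\le t\le\delta_{n-1}.
\end{equation}
Taking unions of scaled optimal sets, we get $F(t)\le\sum_iw_iF(t/w_i)$ for all $t>0$.

We claim that equality holds for $t<t_0$. Let $n$ attain $F(t)$, and let $\ga\in\C_n$. Then $\gl(\ga)\le\delta_n<t_0$, so Lemma~\ref{basic}$(i)$ gives $\dist(x,\ga)<\Delta/2$ on $E$. The sets $\{a\in\ga:\dist(a,E_i)<\Delta/2\}$ are disjoint, and the $i$th of them contains the nearest points of all $x\in E_i$. If their cardinalities are $n_i$, then
\[
F(t)\ge\sum_i(w_iV_{n_i}+n_it)\ge\sum_iw_iF(t/w_i),
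\]
as claimed.

Let $\nu(t):=\card\{k\ge1:\delta_k>t\}$, so that the right derivative of $F$ is $1+\nu$. By the claim, the right-continuous step function $h(t):=\nu(t)-\sum_i\nu(t/w_i)$ is constant on $(0,t_0)$. It vanishes for large $t$, and $h(\tau-)-h(\tau)=m(\tau)$ for $\tau\ge t_0$. Hence $h(t)=\sum_{\tau\in\Theta,\,\tau>t}m(\tau)$ for all $t>0$. Iterate the identity $\nu(t)=h(t)+\sum_i\nu(t/w_i)$. Since $\nu$ vanishes for large arguments, the iteration terminates and gives
\[
\nu(t)=\sum_\gs h(t/w_\gs)=\sum_{\tau\in\Theta}m(\tau)\card\{\gs:w_\gs\tau>t\}.
\]
This proves the description of $\delta_n$. Because $\sum_\gs w_\gs<\infty$, we may integrate term by term over $(0,t)$, and we get
\[
F(t)-t=\sum_{\tau\in\Theta}m(\tau)\sum_\gs\min\{w_\gs\tau,t\}.
\]
Now \eqref{closed} follows from $V_n\ge F(t)-nt$, where equality holds at $t=\delta_n$.

Finally, let $t=\delta_n$. Every admissible family in \eqref{alloc} satisfies
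\[
\sum_{\gs\in\Lambda_n}w_\gs\big(V_{n_\gs}+n_\gs t/w_\gs\big)\ge\sum_{\gs\in\Lambda_n}w_\gs F(t/w_\gs)\ge F(t)=V_n+nt.
\]
By Theorem~\ref{Th2}, some family gives equality throughout, so the second inequality is an equality. A family is therefore minimizing exactly when each $n_\gs$ attains $F(t/w_\gs)$. By \eqref{F}, this is the stated condition.
\end{proof}

The next proposition gives information on the constants in \eqref{closed}. It covers every $P_r$ and all three distributions studied in \cite{R}.

\begin{prop}\label{rational}
Let $N=2$, $S_1(x)=s_1x$ and $S_2(x)=s_2x+1-s_2$ on $\R$, where $s_1+s_2<1$. Suppose that $p_i\ge s_i$ for $i=1,2$. Then every Voronoi region of an optimal set is, up to a $P$-null set, a finite union of cylinders. In particular, all optimal points and all $V_n$ lie in the field $\mathbb Q(s_1,s_2,p_1)$.
\end{prop}

\begin{proof}
Let $b-h$ and $b+h$ be consecutive points of an optimal set. Let $0<t\le h$ and $q:=P((b,b+t])$. Assigning $(b,b+t]$ to the point $b-h$ costs at most $4htq$. Moving that point to the centroid of its enlarged region then gains at least $h^2q^2$. Optimality gives $q\le4t/h$. The same argument applies on the left, and $P$ has no atoms, so $P(B(b,t))\le8t/h$.

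If $b\in E$, it follows that $p_\gs/s_\gs$ is bounded over the cylinders containing $b$. Both ratios $p_i/s_i$ are at least one, and at least one of them is larger. Hence the address of $b$ is eventually constant, and $b$ is an endpoint of a cylinder. This proves the first assertion. The second follows because, by self-similarity, the moments of $P$ on each cylinder lie in the stated field.
\end{proof}

\begin{remark}
For the main example of \cite{R} we have $w_1=\frac1{64}$ and $w_2=\frac3{16}$. By \cite[Theorem~3.8]{R}, the $\delta_n$ are the numbers $w_\gs/12$ in nonincreasing order. So $\Theta=\{\frac1{12}\}$, and \eqref{closed} reads
\[
V_n=\max_{t>0}\Big\{\sum_{a,b\ge0}\binom{a+b}a\min\Big\{\frac{3^b}{12\cdot64^a\,16^b},\,t\Big\}-(n-1)t\Big\}.
\]
For the counterexample $P_{7/16}$ of \cite{R} we have $\Delta=\frac18$ and $V_1=\frac9{92}$. Since $(\frac7{16})^6<\frac1{64}$, we may take $t_0=2^{-15}$. Moreover, $5\delta_{20}\le V_{16}\le(\frac7{16})^8\frac9{92}<5t_0$. Hence the twenty rational numbers $V_1,\dots,V_{20}$ determine every $V_n$ through \eqref{closed}.
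\end{remark}

\section{An induction formula forces a drop of dimension}\label{sec5}

In this section we prove the converse. We first show that bounded width leaves a trace in limits of measures, in the form of two centroidal configurations which agree outside a ball but have different errors. We then show that Lebesgue measure admits no such pair. Vague convergence means convergence against continuous functions with compact support.

\begin{prop}\label{limit}
Let $\mu$ be a doubling Radon measure with support $\R^d$ which vanishes on hyperplanes. Suppose that $\mu$ is the vague limit of finite measures $\mu_j$ with compact infinite supports and $K(\mu_j)\le K$. Then there are $R>0$ and finite sets $\ga,\gb$ such that:

$(a)$ $\ga\sd\gb\subset B(0,R)$, and $\dist(x,\ga\cap\gb)\le R/10$ on $B(0,4R)$;

$(b)$ every $a\in\ga$ with $|a|<3R$ is the $\mu$-centroid of $M(a|\ga)$, and likewise for $\gb$;

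$(c)$ the function $g:=\dist(\cdot,\ga)^2-\dist(\cdot,\gb)^2$ satisfies $\int g\,d\mu\ne0$.
\end{prop}

By $(a)$ and Note~\ref{sphere}, the regions in $(b)$ are bounded. For the same reason, when $|x|>3R/2$, the points of $\ga$ and of $\gb$ nearest to $x$ belong to $\ga\cap\gb$. In particular $g$ has compact support.

\begin{proof}
Errors and gains of sets with index $j$ are taken with respect to $\mu_j$. We discard finitely many $j$ and pass to subsequences when necessary. For a compact set $Z$ and $r>0$, vague convergence gives
\begin{equation}\label{vague}
\limsup_j\mu_j(Z)\le\mu(Z),\qquad\liminf_j\inf_{x\in Z}\mu_j(B(x,r))\ge\inf_{x\in Z}\mu(B(x,r/2))>0.
\end{equation}

\emph{Step 1: choosing two consecutive optimal sets.}
For each $j$, construct optimal sets of sizes $1,2,\dots$ for $\mu_j$, choosing at each stage an optimal set which discards as few points of its predecessor as possible. At most $K$ points are discarded at each stage. Call a set $\gamma$ \emph{fine} if $\dist(x,\gamma)\le\frac1{10}$ on $B(0,1)$. The first set is not fine. All sufficiently late sets are fine, by Lemma~\ref{basic}$(i)$ and \eqref{vague}, because their errors tend to zero. Let $\gb_j$ be the first fine set, and let $\ga_j$ be its predecessor.

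There is $y_j\in B(0,1)$ such that $B(y_j,\frac1{10})$ misses $\ga_j$. This ball contains at least one and at most $K+1$ points of $\gb_j$. It contains $K+2$ disjoint balls of a radius depending only on $K$, and one of these misses $\ga_j\cup\gb_j$. Call its centre $z_j$. By Lemma~\ref{basic}$(i)$ and \eqref{vague}, there is $c_0>0$, independent of $j$, with
\begin{equation}\label{hole}
G(z_j|\gamma)\ge c_0\quad\text{for every nonempty }\gamma\subset\ga_j\cup\gb_j.
\end{equation}
The set $\ga_j\sd\gb_j$ has at most $2K+1$ points. Along a subsequence it splits into a part $D_j$ which stays in a fixed ball and a part whose points all tend to infinity. The set $D_j$ is nonempty, because $\gb_j\setminus\ga_j$ meets $B(y_j,\frac1{10})$.

\emph{Step 2: the common points leave no large holes.}
Choose $b,b'\in\gb_j$ within $\frac1{10}$ of the origin and of a unit vector, respectively. By Note~\ref{sphere}, $M(b|\gb_j)\subset B(0,1)$. Lemma~\ref{basic}$(ii)$ gives $\gl(\gb_j)\le4\mu_j(B(0,1))\le C_0$, with $C_0$ independent of $j$.

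Put $\xi:=1/(10(3K+4))$. Since $\mu$ is doubling, there is $c_1>0$ such that $\mu(B(x,\xi R/8))\ge c_1$ whenever $R\ge1$ and $|x|\le7R$; indeed, $B(x,8R)\supset B(0,1)$. Fix $R\ge1$ so large that $D_j\subset B(0,R)$ for all $j$ and $\frac12(\xi R)^2c_1>C_0$. For large $j$, Lemma~\ref{basic}$(i)$ and \eqref{vague} then give $\dist(x,\gb_j)\le\xi R$ on $B(0,7R)$.

Let $|x|\le6R$, and let $v$ be a unit vector. The $K+2$ points $x+3i\xi Rv$, $0\le i\le K+1$, have distinct nearest points in $\gb_j$, and at least one of these belongs to $\ga_j$. Thus, for large $j$,
\begin{equation}\label{dense}
\dist(x,\ga_j\cap\gb_j)\le R/10\ \text{ on }B(0,6R),\qquad(\ga_j\sd\gb_j)\cap B(0,7R)=D_j.
\end{equation}

\emph{Step 3: the changes in $D_j$ alter the error.}
Put $\ga_j':=\ga_j\sd D_j$ and $\gb_j':=\gb_j\sd D_j$. Thus we make the nearby changes in $\ga_j$ and undo them in $\gb_j$. All four sets contain $\ga_j\cap\gb_j$. By \eqref{dense} and Note~\ref{sphere}, in each of them the Voronoi regions of the points of $D_j$ lie in $B(0,3R/2)$. So outside $B(0,2R)$, the distance functions of $\ga_j'$ and $\gb_j'$ equal those of $\ga_j$ and $\gb_j$, respectively. Inside this ball all nearest points lie in $B(0,3R)$, so they equal those of $\gb_j$ and $\ga_j$, respectively. Therefore
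\[
V(\ga_j)-V(\ga_j')=V(\gb_j')-V(\gb_j)=I_j:=\int_{B(0,2R)}\big(\dist(x,\ga_j)^2-\dist(x,\gb_j)^2\big)\,d\mu_j.
\]
Let $k_j:=\card(\ga_j')-\card(\ga_j)=\card(\gb_j)-\card(\gb_j')$.

Suppose that $k_j=0$. Optimality of $\ga_j$ and $\gb_j$ gives $I_j\le0$ and $I_j\ge0$, so $\gb_j'$ is optimal. The nonempty set $D_j$ has equally many points from $\ga_j$ and from $\gb_j$. Hence $\gb_j'$ discards fewer points of $\ga_j$ than $\gb_j$ does, contrary to Step~1.

If $k_j>0$, then $\gb_j'\cup\{z_j\}$ has no more points than $\gb_j$, and \eqref{hole} gives $I_j\ge c_0$. If $k_j<0$, then $\ga_j'\cup\{z_j\}$ has no more points than $\ga_j$, and \eqref{hole} gives $I_j\le-c_0$. Thus $|I_j|\ge c_0$.

\emph{Step 4: passing to the limit.}
By \eqref{dense} and Note~\ref{sphere}, the region of any $a\in\ga_j\cap B(0,5R)$ lies in $B(0,6R)$. Lemma~\ref{basic}$(ii)$ and \eqref{hole} give $c_0\le\mu_j(B(0,6R))|a-a'|^2$ for all other $a'\in\ga_j$. The same holds for $\gb_j$. So the sets $\ga_j\cap B(0,5R)$ and $\gb_j\cap B(0,5R)$ are each uniformly separated. Along a subsequence they converge point by point to finite sets $\ga$ and $\gb$, and $(a)$ follows from \eqref{dense}.

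Let $a_j\in\ga_j$ converge to $a$, where $|a|<3R$. The sets $W(a_j|\ga_j)$ and $M(a|\ga)$ lie in $B(0,7R/2)$, and on $B(0,4R)$ only points in $B(0,5R)$ can be nearest. Hence the indicators of $W(a_j|\ga_j)$ converge to that of $M(a|\ga)$ locally uniformly off the finitely many bisecting hyperplanes of $\ga$. These hyperplanes are $\mu$-null, so the identities $\int_{W(a_j|\ga_j)}(x-a_j)\,d\mu_j=0$ pass to the limit. The same argument applies to $\gb$, and $(b)$ follows. Finally, the integrands of $I_j$, extended by zero outside $B(0,2R)$, are continuous and converge uniformly to $g$. So $|\int g\,d\mu|\ge c_0$.
\end{proof}

\begin{lemma}\label{dilation}
Let $\mu$ be Lebesgue measure, and let $\ga,\gb$ satisfy $(a)$ and $(b)$ of Proposition~\ref{limit}. Then $\int g\,dx=0$. Consequently, Lebesgue measure on $\R^d$ is not a vague limit of measures of uniformly bounded width.
\end{lemma}

\begin{proof}
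Let $a(x)$ and $b(x)$ be the points of $\ga$ and $\gb$ nearest to $x$; they are unique for almost every $x$. Put $\varphi(y):=y$ if $|y|<3R$, and $\varphi(y):=0$ otherwise. By $(b)$,
\[
\int\varphi(a(x))\cdot(x-a(x))\,dx=0=\int\varphi(b(x))\cdot(x-b(x))\,dx.
\]
Outside $B(0,2R)$ we have $a(x)=b(x)$ almost everywhere. Inside it, both points have norm less than $3R$. So the difference of the two integrands equals
\[
h(x):=a(x)\cdot(x-a(x))-b(x)\cdot(x-b(x)),
\]
and $\int h\,dx=0$. The function $g$ is Lipschitz with compact support, and $\nabla g=2(b(x)-a(x))$ almost everywhere. Therefore
\[
g(x)+h(x)=x\cdot(x-a(x))-x\cdot(x-b(x))=\tfrac12\,x\cdot\nabla g(x).
\]
Integration by parts gives $\int g\,dx=-\frac d2\int g\,dx$, and so $\int g\,dx=0$. This is incompatible with $(c)$, which proves the last assertion.
\end{proof}

Recall that the upper quantization dimension of $P$ is $\limsup_n2\log n/(-\log V_n)$. The Hausdorff dimension of $P$ is the infimum of the Hausdorff dimensions of Borel sets of full measure, and it is at most the upper quantization dimension (see \cite{Pot, GL1}).

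\begin{theorem}\label{Th4}
For all $d,K\ge1$ there are $\varepsilon\in(0,d)$ and $C<\infty$, depending only on $d$ and $K$, with the following property. If $P$ is a probability measure on $\R^d$ with compact infinite support $E$ and $K(P)\le K$, then
\[
V_n\le C(\diam E)^2\,n^{-2/(d-\varepsilon)}\quad\text{for all }n\ge1.
\]
In particular, the upper quantization dimension and the Hausdorff dimension of $P$ are at most $d-\varepsilon$, and $P$ is singular with respect to Lebesgue measure.
\end{theorem}

\begin{proof}
All cubes are half-open and parallel to the axes. We claim that there are an integer $m\ge2$ and $\zeta>0$, depending only on $d,K$, such that for every such $P$ and every cube $Q$ with $P(Q)>0$, the $m^d$ equal subcubes $Q_i$ of $Q$ satisfy
\begin{equation}\label{nonflat}
\sum_i\Big|\frac{P(Q_i)}{P(Q)}-m^{-d}\Big|\ge\zeta.
\end{equation}
Otherwise, for each $j\ge2$, choose a measure and a cube violating \eqref{nonflat} with $m=j^2$ and $\zeta=j^{-d-1}$. Map the cube onto the cube of side $j$ centred at the origin, and normalize the image measure $\mu_j$ so that this cube has mass $j^d$. The subcubes have side $1/j$, and their masses differ from their volumes by less than $1/j$ in total. So $\mu_j$ converges vaguely to Lebesgue measure, contrary to Lemma~\ref{dilation}.

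Let $q_0:=d/(d+2)$. By strict concavity, every nonuniform probability vector $(x_i)$ of length $m^d$ satisfies
\[
\sum_i(x_im^{-2})^{q_0}<m^{d(1-q_0)-2q_0}=1.
\]
The probability vectors with $\sum_i|x_i-m^{-d}|\ge\zeta$ form a compact set. Hence there are $q\in(0,q_0)$ and $\rho\in(0,1)$, depending only on $d,K$, such that $\sum_i(x_im^{-2})^q\le\rho$ for all of them.

Rescale so that $\diam E=\frac12$, and place $E$ in a unit cube. For an $m$-adic subcube $Q$ of side $\ell$, put $e(Q):=P(Q)\ell^2$. By induction, the sum of $e(Q)^q$ over the $k$th generation is at most $\rho^k$. Thus, for $0<t<1$, at most $t^{-q}/(1-\rho)$ cubes have $e(Q)>t$. The maximal cubes with $e(Q)\le t$ are children of these, and they partition the unit cube. Their number is at most $Lt^{-q}$, where $L:=m^d/(1-\rho)$. (This is the usual adaptive partition; compare \cite{KNZ}.)

For $n>L$ take $t=(L/n)^{1/q}$, and use the centres of these cubes. We obtain
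\[
V_n\le d\,nt=d\,L^{1/q}\,n^{-(1-q)/q}.
\]
For $n\le L$ the last expression is at least one, so the bound holds as well. It remains to define $\varepsilon$ by $d-\varepsilon=2q/(1-q)$, which is less than $d$ because $q<q_0$.
\end{proof}

\begin{remark}
The product of $d$ copies of $P_r$ is a Cantor distribution of Hausdorff dimension $d\log2/\log(1/r)$. By Theorem~\ref{Th1}, its width is finite for every $r<\frac12$. By Theorem~\ref{Th4}, this width tends to infinity as $r\to\frac12$. So $\varepsilon$ cannot be chosen independently of $K$. The failure of the one-point rule in \cite{R} is thus an instance of a general fact: every rule which exchanges a fixed number of points fails for all $r$ close enough to $\frac12$.
\end{remark}

\section{The doubling distributions on the line which have an induction formula}\label{sec6}

In this section we show that, for doubling measures on the line, the hypothesis of Theorem~\ref{Th1} on the support is also necessary. Here Lemma~\ref{dilation} can be replaced by a statement about arbitrary doubling limits.

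\begin{lemma}\label{line}
A doubling Radon measure $\mu$ with support $\R$ is not a vague limit of measures of uniformly bounded width.
\end{lemma}

\begin{proof}
By doubling, each of the disjoint intervals $(x+2^{-i},x+2^{1-i})$, $i\ge1$, has mass at least a fixed positive multiple of $\mu(\{x\})$. So $\mu$ has no atoms. If $\mu$ were such a limit, Proposition~\ref{limit} would give sets $\ga,\gb$, and $\ga\ne\gb$ by $(c)$.

Let $u$ be the largest point of $\ga\sd\gb$, say $u\in\ga$, and let $v$ be the next point of $\ga$ to its right. By $(a)$, the point $v$ exists, satisfies $|v|<2R$, belongs to both sets, and has neighbours on both sides in each of them. Its right neighbour is the same in both sets. Its left neighbour $u'$ in $\gb$ satisfies $u'<u$. Hence
\[
\int_{M(v|\gb)}(x-v)\,d\mu-\int_{M(v|\ga)}(x-v)\,d\mu=\int_{(u'+v)/2}^{(u+v)/2}(x-v)\,d\mu<0.
\]
By $(b)$, both integrals on the left vanish, which is a contradiction.
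\end{proof}

A set $E\subset\R$ is \emph{porous} if there is $\rho>0$ such that every bounded interval $I$ contains an interval of length $\rho|I|$ which misses $E$. A chain joining two points must jump over every gap between them, so on the line porosity is the same as uniform disconnectedness. By a theorem of Luukkainen \cite{L}, a subset of $\R$ is porous if and only if its Assouad dimension is less than one.

\begin{theorem}\label{Th5}
Let $P$ be a doubling probability measure on $\R$ with compact infinite support $E$. The following are equivalent:

$(i)$ $P$ has an induction formula of finite width;

$(ii)$ $E$ is uniformly disconnected;

$(iii)$ the Assouad dimension of $E$ is less than one.
\end{theorem}

\begin{proof}
We have just recalled that $(ii)$ and $(iii)$ are equivalent, and $(ii)$ implies $(i)$ by Theorem~\ref{Th1}. Suppose that $(ii)$ fails. For each $j\ge3$ there are $x<y$ in $E$ which are joined by a chain in $E$ with steps at most $j^{-2}(y-x)$. Map $[x,y]$ affinely onto $[-j/2,j/2]$. Every point of this interval is within $1/j$ of the image $E_j$ of $E$. Let $\mu_j$ be the image of $P$, normalized by $\mu_j([-1,1])=1$.

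All the $\mu_j$ have the same doubling constant $D$, and $[-1,1]$ contains a ball of radius $\frac12$ centred in $E_j$. So the $\mu_j$ are uniformly bounded on each compact set. A subsequence converges vaguely to a Radon measure $\mu$ with $\mu([-1,1])\ge1$. Given $z\in\R$ and $r>0$, choose $z_j\in E_j$ tending to $z$. Then
\[
\mu(B(z,2r))\le\liminf_j\mu_j(B(z_j,4r))\le D^3\limsup_j\mu_j(B(z_j,r/2))\le D^3\mu(B(z,r)).
\]
Since $\mu\ne0$ and $z$ is arbitrary, $\mu$ is doubling with support $\R$. As $K(\mu_j)=K(P)$ for all $j$, Lemma~\ref{line} gives $K(P)=\infty$.
\end{proof}

\begin{remark}
Among doubling measures on the line, the existence of an induction formula therefore depends only on the support. For $d\ge2$, Theorem~\ref{Th1} gives a sufficient condition and Theorem~\ref{Th4} a necessary one, but we do not have a characterization. For example, our results do not decide whether the natural measure on the connected Sierpi\'nski triangle has finite width.
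\end{remark}

\end{document}
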